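# A Short Proof That M-Qubed Is Secure in Repeated General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Crandall and Goodrich (2005) says that the learning algorithm M-Qubed earns at least its minimax value in the limit, in every repeated matrix game and against any associates. Their argument follows a reflected random walk through three cases and relies on a lemma that is stated without proof. We give a short, complete proof for the same algorithm. Keeping a separate account of the loss under each of M-Qubed's two strategy rules yields one deterministic inequality, and the strong law of large numbers for martingales does the rest. The proof allows for exploration and also gives a finite-time bound.

## 1. Introduction

An agent that tries to cooperate takes the risk of being exploited. A basic requirement on such an agent is *security*: in the long run, it should earn no less than it could have guaranteed by playing defensively from the start.

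M-Qubed (Crandall & Goodrich, 2005) chooses at random between two strategy rules, one adventurous and one cautious, with a probability that it learns. Its security is not obvious. The choice between the rules never consults the agent's total loss, and even the cautious rule sometimes plays an exploitable strategy.

In this paper, we show that security follows from two observations. First, the adventurous rule is selected only when it has not lost much more than the cautious rule. Second, if the cautious rule is selected while its own accumulated loss is positive, it prescribes the minimax strategy. Both observations hold on every play of the game, so there is no random walk to analyze.

## 2. Definitions

This section fixes the model. We follow one agent $i$ in a finite matrix game with any number of players, and we usually omit the index $i$.

Let $R(a_i,a_{-i})$ be the agent's payoff when it plays $a_i$ and its associates jointly play $a_{-i}$. Extend $R$ linearly to mixed strategies, and let $D=\max R-\min R$. The *minimax value* is $m=\max_\pi\min_{a_{-i}}R(\pi,a_{-i})$. A *minimax strategy* $\pi^m$ attains this maximum, so

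$$R(\pi^m,a_{-i})\ge m\qquad\text{for all } a_{-i}. \tag{1}$$

As in Section 2 of the source paper, the agent knows $m$ and $\pi^m$. Section 5.2 treats an agent that estimates them.

At stage $t=1,2,\dots$, the agent uses a mixed strategy $\pi_t$, receives $r_t=R(a_i^t,a_{-i}^t)$, and incurs the *loss* $l_t=m-r_t$. Thus $|l_t|\le D$. Its *accumulated loss* is $L_t=\sum_{j\le t}l_j$, and its *average payoff* is $\mu_t=m-L_t/t$.

The associates may coordinate, and they may know everything about the agent except the outcome of its current and future random draws. Formally, let $\mathcal F_t$ record everything that precedes the draw of $a_i^t$: the earlier stages, the rule selected for stage $t$, the strategy $\pi_t$, and the associates' action $a_{-i}^t$. We assume only that $a_i^t$ has distribution $\pi_t$ given $\mathcal F_t$. This includes the *seer agent* of the source paper.

## 3. Motivation

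We now state what has to be proved and review earlier arguments.

### 3.1. The Goal

**Property 1.** *(Security in the Limit) Whatever the associates do,*

$$\liminf_{T\to\infty}\mu_T\ge m\ \text{ almost surely},\qquad\text{and}\qquad \liminf_{T\to\infty}E[\mu_T]\ge m .$$

The source paper states its property for expected payoffs, while its proof aims at $\lim L_T/T\le 0$. Property 1 includes both. We use lower limits of the payoffs because the averages need not converge.

### 3.2. Measuring Existing Proofs

Crandall and Goodrich (2005) treat the variable that chooses between the rules as a random walk. They consider separately whether it lies below 0, above 1, or in between, and then argue that crossings of 0 and 1 become rare. This last step rests on their unproved Lemma 2.[^1] Table 1 compares their argument with ours.

| | Crandall & Goodrich (2005) | This paper |
|---|---|---|
| Treatment of switching | Three cases, plus boundary crossings | One deterministic inequality |
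| Probabilistic input | Unproved lemma on reflected walks | Martingale strong law |
| Exploration | Set to zero | Included |
| Finite-time bound | No | Yes |

*Table 1. Two arguments for the security of M-Qubed.*

We know of no other proof for this algorithm. Crandall and Goodrich (2011) prove security for a later version of M-Qubed. As we recall it, that version turns to the minimax strategy when its total loss passes a tolerance, a test that the 2005 algorithm does not have.[^2] Security is also a design criterion for Powers and Shoham (2004) and Chakraborty and Stone (2010), whose algorithms are different.

Our tools are not new. Playing safely whenever the average payoff is too low is the one-dimensional case of approachability (Blackwell, 1956). Bounding a process from its last visit to zero is familiar from queueing theory (Lindley, 1952). The closest argument is *regret balancing* (Abbasi-Yadkori et al., 2020), which keeps one account per base algorithm and bounds each account at its last use.

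Regret balancing assumes a bound on the loss of one base algorithm over the stages at which it is selected. M-Qubed's cautious rule comes with no such bound, since it tests the overall average and may therefore spend the other rule's gains. The step that we add is observation (b) in Lemma 1, which shows that M-Qubed's way of selecting rules supplies the missing bound.

[^1]: As printed, that lemma permits downward drift. A walk that alternates between one unit above the boundary and one unit below it then satisfies the hypotheses but not the conclusion. The sign may be a misprint. We use no version of the lemma.

[^2]: We were able to consult only the abstract of the 2011 paper. No proof below depends on it.

## 4. The M-Qubed Algorithm

This section recalls the algorithm of Crandall and Goodrich (2005).

### 4.1. Q-update

M-Qubed learns Q-values with a discount factor $\gamma<1$, using recent joint actions as its state. An action is *greedy* if it has the highest Q-value in the current state. Our proof holds for arbitrary Q-values, so we omit the update.

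### 4.2. Generating a Strategy

At stage $t$, one of two rules prescribes a strategy $\pi_t^*$. They are rules (3) and (4) of the source paper.

- **Rule Q** (adventurous). Prescribe a greedy action if its Q-value exceeds $m/(1-\gamma)$, and $\pi^m$ otherwise.
- **Rule A** (cautious). Prescribe a greedy action if $\mu_{t-1}>m$, that is, if $L_{t-1}<0$, and $\pi^m$ otherwise.

Rule A is selected with probability $\min(1,\max(0,b_{t-1}))$, and Rule Q is selected otherwise. Here $b_0=0$ and, for a constant $\lambda>0$,

$$b_t=\begin{cases} b_{t-1}+\lambda l_t & \text{if stage } t \text{ uses Rule Q},\\ b_{t-1}-\lambda l_t & \text{if stage } t \text{ uses Rule A}.\end{cases} \tag{2}$$

The source paper writes $\acute\beta$ for $b$. Note that stage 1 uses Rule Q.

### 4.3. Adding Exploration

Depending on the states it has recently visited, the agent plays either $\pi_t=\pi_t^*$ or $\pi_t=(1-\eta_t)\pi_t^*+\eta_t u$, where $u$ is the uniform strategy. The rates $\eta_t\in[0,1]$ tend to 0 but need not be summable. We write $H_T=\sum_{t\le T}\eta_t$, so that $H_T/T\to0$.

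## 5. Results

Section 5.1 contains the whole proof of the theorem. Section 5.2 adds two consequences of the same argument.

### 5.1. Security Property

The theorem follows from two lemmas. The first bounds the total loss by the loss at stages where Rule A defends. The second shows that the latter is small.

Call stage $t$ *guarded* if it uses Rule A and $L_{t-1}\ge0$, so that $\pi^m$ is prescribed. Let $z_t=l_t$ at guarded stages and $z_t=0$ at all others. The largest guarded loss over an interval is

$$G_T=\max_{0\le s\le t\le T}\ \sum_{j=s+1}^{t}z_j\ \ge 0 .$$

**Lemma 1.** *On every play of the game, $L_T\le 2G_T+3D+1/\lambda$ for all $T\ge1$.*

*Proof.* Let $X_t$ and $Y_t$ be the losses accumulated through stage $t$ under Rules Q and A, respectively. Then $L_t=X_t+Y_t$, and (2) gives $b_t=\lambda(X_t-Y_t)$. Rule Q requires $b_{t-1}<1$ and Rule A requires $b_{t-1}>0$. Hence:

**(a)** If stage $t$ uses Rule Q, then $X_{t-1}<Y_{t-1}+1/\lambda$.

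**(b)** If stage $t$ uses Rule A and $Y_{t-1}>0$, then it is guarded, because $X_{t-1}>Y_{t-1}>0$ gives $L_{t-1}>0$.

Fix $t\le T$, and let $s\le t$ be the last time with $Y_s\le0$. It exists because $Y_0=0$. If $s<t$, then $Y_{s+1}\le D$, and (b) gives $Y_j-Y_{j-1}=z_j$ for $s+1<j\le t$. Thus, whether or not $s<t$,

$$Y_t\le D+G_T\qquad(0\le t\le T).$$

Now let $q\le T$ be the last stage that uses Rule Q. By (a),

$$X_T=X_q\le X_{q-1}+D\le Y_{q-1}+1/\lambda+D\le G_T+2D+1/\lambda .$$

Add the bounds on $X_T$ and $Y_T$. □

The next lemma uses the martingale strong law: *if $(M_t)$ is a martingale with $M_0=0$ and uniformly bounded increments, then $M_t/t\to0$ almost surely* (see Williams, 1991). This is the same fact that shows that an agent who always plays $\pi^m$ is almost surely secure.

**Lemma 2.** *$G_T/T\to0$ almost surely.*

*Proof.* Whether stage $t$ is guarded is determined by $\mathcal F_t$. If it is, then $\pi_t$ gives weight at least $1-\eta_t$ to $\pi^m$, whose expected loss is at most 0 by (1). If it is not, then $z_t=0$. In both cases $E[z_t\mid\mathcal F_t]\le\eta_tD$. The sums

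$$M_t=\sum_{j\le t}\bigl(z_j-E[z_j\mid\mathcal F_j]\bigr)$$

form a martingale with increments bounded by $D$, and

$$G_T\le 2\max_{t\le T}|M_t|+DH_T. \tag{3}$$

Almost surely $M_t=o(t)$, and hence $\max_{t\le T}|M_t|=o(T)$. Also $H_T=o(T)$. □

**Theorem 1.** *In every repeated general-sum matrix game, and against any associates, M-Qubed has Property 1.*

*Proof.* By Lemma 1,

$$\mu_T\ge m-\frac{2G_T+3D+1/\lambda}{T}. \tag{4}$$

By Lemma 2, the right side tends to $m$ almost surely. Since the $\mu_T$ are uniformly bounded, Fatou's lemma then gives $\liminf E[\mu_T]\ge m$. □

### 5.2. Rates and Estimated Payoffs

Inequalities (3) and (4) also give a rate that is uniform over all associates.

**Corollary 1.** *For every $T\ge 1$,*

$$E[\mu_T]\ge m-\frac{4D}{\sqrt T}-\frac{2DH_T+3D+1/\lambda}{T}.$$

*Proof.* Given $\mathcal F_t$, the variable $z_t$ lies in an interval of length $D$, so its conditional variance is at most $D^2/4$. Thus $E[M_T^2]\le TD^2/4$. Doob's inequality for square-integrable martingales states that $E[\max_{t\le T}M_t^2]\le4E[M_T^2]$ (Williams, 1991). Hence $E[\max_{t\le T}|M_t|]\le D\sqrt T$. Take expectations in (3) and (4). □

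For the parameters in Table 3 of the source paper, $1/\lambda=1000D$ and $H_T\le800\ln(1+T/20000)$. The expected shortfall is therefore $O(D/\sqrt T)$.

The pseudocode in Table 2 of the source paper has three features that the original proof leaves aside. It begins with some stages of observation, it estimates $m$ and $\pi^m$, and it chooses the next strategy before updating $b$. Our argument covers these as well.

The estimator is not specified there, so we model it as follows. At stage $t$, the agent computes its minimax value, its minimax strategy, and $\lambda>0$ from a payoff table $\hat R_t$. The table has entries in a fixed bounded interval, is correct at every joint action already played, and changes only finitely often. Let $\hat m$ be the minimax value of the final table.

**Corollary 2.** *Such an agent satisfies $\liminf\mu_T\ge\hat m$ almost surely. This remains true if finitely many initial stages are played arbitrarily, and if the rule for stage $t$ is drawn using $b_{t-2}$. In particular, Property 1 holds if the final table is always exact, or always overestimates the entries not seen.*

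*Proof.* Redefine $l_t=m_t-\hat R_t(a_i^t,a_{-i}^t)$, where $m_t$ is the minimax value of $\hat R_t$, and let $D$ be the length of the fixed interval. Count the initial stages under Rule Q. Call a stage guarded if it uses Rule A and $\mu_{t-1}\le m_t$. Define $X,Y,L,G$ from these losses; the agent still updates $b$ from its actual payoffs. Lemma 2 holds with the same proof, applied to $\hat R_t$ at stage $t$.

Fix a play, and let $\lambda$ denote its final value. There are finitely many joint actions, so $l_t=\hat m-r_t$ for all but finitely many $t$. Hence there is a finite $C$, depending on the play, such that for all large $t$,

$$|b/\lambda-(X_{t-1}-Y_{t-1})|\le C,\qquad |(t-1)(\hat m-\mu_{t-1})-L_{t-1}|\le C,$$

where $b$ is either $b_{t-1}$ or $b_{t-2}$. At such a stage, Rule Q implies $X_{t-1}<Y_{t-1}+C+1/\lambda$, and Rule A implies $(t-1)(\hat m-\mu_{t-1})>2Y_{t-1}-2C$.

Choose $K\ge C+1/\lambda$ large enough to exceed $X_{t-1}-Y_{t-1}$ and $Y_{t-1}$ at the finitely many remaining stages. Then at every stage, (a) holds with $K$ in place of $1/\lambda$, and (b) holds with the hypothesis $Y_{t-1}>K$. Repeat the proof of Lemma 1 from the last time that $Y_s\le K$. This gives $L_T\le2G_T+3D+3K$, so $\liminf\mu_T\ge\hat m$ almost surely. The last claim follows from $\hat m\ge m$ and Fatou's lemma. □

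## 6. Summary and Discussion

We have proved that M-Qubed is secure by reading its selection variable as the difference between two accounts. The adventurous account stays within a constant of the highest level reached by the cautious account, or below it. The cautious account, once positive, changes only at stages where the minimax strategy is prescribed.

The proof uses nothing about the Q-values, the strategies prescribed by Rule Q, or the selection probabilities when $0<b<1$. Any of these can be redesigned without losing security. Our results do not address cooperation and compromise, which the source paper supports by experiment.

## References

Abbasi-Yadkori, Y., Pacchiano, A., & Phan, M. (2020). Regret balancing for bandit and RL model selection. arXiv:2006.05491.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics, 6*, 1–8.

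Chakraborty, D., & Stone, P. (2010). Convergence, targeted optimality, and safety in multiagent learning. *Proc. of the 27th Intl. Conf. on Machine Learning.* See the authors' corrected version for the safety guarantee.

Crandall, J. W., & Goodrich, M. A. (2005). Learning to compete, compromise, and cooperate in repeated general-sum games. *Proc. of the 22nd Intl. Conf. on Machine Learning.*

Crandall, J. W., & Goodrich, M. A. (2011). Learning to compete, coordinate, and cooperate in repeated games using reinforcement learning. *Machine Learning, 82*, 281–314.

Lindley, D. V. (1952). The theory of queues with a single server. *Proc. of the Cambridge Philosophical Society, 48*, 277–289.

Powers, R., & Shoham, Y. (2004). New criteria and a new algorithm for learning in multi-agent systems. *Advances in Neural Information Processing Systems 17.*

Williams, D. (1991). *Probability with martingales.* Cambridge University Press.
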